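# No Fixed Kernel Guarantees Uniformly Lipschitz Surrogates in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*— The convergence theorem for enhanced annealing random search (EARS) assumes that the interpolating surrogates have uniformly bounded Lipschitz constants. We prove that on a box of dimension at least two, no fixed continuous symmetric kernel guarantees this. The kernel may be indefinite and may carry a polynomial tail, provided its interpolation systems are almost surely nonsingular. For a generic continuously differentiable objective, the Lipschitz constants of the interpolants at independent uniform points are unbounded with probability one. Under the adaptive sampling of EARS, they exceed every constant with positive probability. For cubic radial basis functions and normal sampling distributions, we construct an objective on which they are unbounded with probability one under EARS itself. In one dimension, a kernel satisfying the assumption exists.**

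## I. INTRODUCTION

Consider the problem of finding

$$x^*\in\arg\max_{x\in\mathscr X}H(x),\tag{1}$$

where $\mathscr X\subset\mathbb R^d$ is a compact box with nonempty interior and $H$ is a Lipschitz function known only through exact evaluations. The EARS algorithm of Zhang and Hu [14] interpolates all past evaluations by a surrogate $S_k$ and uses it to steer the sampling distribution. Their convergence theorem requires the Lipschitz constants of the $S_k$ to be uniformly bounded, and their implementation uses cubic radial basis functions. The natural way to strengthen the theorem would be to prove this bound for the cubic kernel, or to find another kernel for which it holds.

Existing results do not settle whether this can be done. Stability estimates for kernel interpolation of rough functions, such as [4], [5], and [8], assume quasi-uniform nodes, which random search does not produce. Vazquez and Bect [11] relate the consistency of kriging on general designs to its Lebesgue constants, which measure function values rather than slopes. The inconsistency results in [3] and [13] concern noisy data. Schölpple and Steinwart [9] prove an obstruction for all bounded positive definite kernels: when $d\ge3$, no native space contains every Lipschitz function. Interpolation can, however, be stable outside the native space [4].

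In this paper, we show that a fixed symmetric kernel can supply the required bound for all Lipschitz objectives if and only if $d=1$. For $d\ge2$, every continuous symmetric kernel with almost surely nonsingular interpolation systems fails on a generic $C^1$ objective. With independent uniform samples, the Lipschitz constants are unbounded with probability one (w.p.1). With EARS samples, every proposed bound is violated with positive probability. No definiteness, stationarity, or spectral condition is needed. For the cubic model with normal sampling distributions, we also obtain an objective on which the failure occurs w.p.1 under EARS. To our knowledge, no such impossibility result for the Lipschitz norm was previously known.

Section II defines kernel surrogates and outlines the argument, and Section III recalls EARS. Section IV proves the general result. Section V treats the cubic model, and Section VI concludes.

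## II. BACKGROUND AND MOTIVATION

For a function $f$ on a set $A$, write $\operatorname{Lip}(f)$ for its Lipschitz constant and put

$$[f]_A:=\max\{\sup\nolimits_A|f|,\ \operatorname{Lip}(f|_A)\}.$$

We denote Lebesgue measure by $|\cdot|$ and cardinality by $\#$. A set is $h$-separated if its distinct points are at least $h$ apart.

*Definition 2.1:* Let $\Phi$ be a continuous symmetric real function on $\mathscr X\times\mathscr X$, and let $\Pi$ be a finite-dimensional space of continuous functions, possibly $\{0\}$. For a finite set $A$, the interpolant

$$S_Af=\sum_{a\in A}w_a\Phi(\cdot,a)+p,\qquad p\in\Pi,$$

is determined by $S_Af=f$ on $A$ and $\sum_aw_aq(a)=0$ for all $q\in\Pi$. We call $A$ *regular* if this linear system is nonsingular. The pair $(\Phi,\Pi)$ is a *kernel surrogate* if, for some $k_0$ and every $k\ge k_0$, almost every $k$-tuple of points is regular.

This covers kriging with a fixed continuous, strictly positive definite covariance, as well as the usual radial basis functions with their polynomial tails [12]. It also covers the model of [14], in which $\Phi(x,y)=|x-y|^3$ and $\Pi=\{0\}$. Its almost sure nonsingularity is proved in [10].

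Suppose $B$ is regular, with system matrix $\mathbf M_B$. Let $v(x)$ list the values $\Phi(x,b)$, $b\in B$, followed by the values at $x$ of a basis of $\Pi$. The Schur complement

$$\Phi_B(x,y):=\Phi(x,y)-v(x)^T\mathbf M_B^{-1}v(y)$$

is symmetric. If $A$ is disjoint from $B$ and $A\cup B$ is regular, block elimination shows that $\Phi_B$ is nonsingular on $A$ and that

$$S_{A\cup B}f\in\operatorname{span}\{\Phi_B(\cdot,a):a\in A\}\quad\text{whenever }f|_B=0.\tag{2}$$

Thus the samples outside a small cube only replace the kernel inside it by another symmetric kernel. We have no control over that kernel, so we need a lower bound that is uniform over all symmetric matrices.

The idea is easiest to see for positive definite kernels, whose interpolants minimize a Hilbert norm. Suppose a function varies slowly along a line and steeply across it. By shifting nodes slightly off the line, we can make its values follow any sign pattern. Lipschitz stability then makes all sign patterns cheap to interpolate, which forces a lower bound on the norm of such a function. On the other hand, these cheap patterns yield nearly orthogonal functions whose transverse slopes add. A sum of $J$ of them has slope of order $J$ but norm $O(\sqrt J)$, contradicting that lower bound.

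## III. ALGORITHM DESCRIPTION

EARS uses an exponential family $\{f_\theta\}$ on $\mathscr X$ with sufficient statistic $\Gamma$ and mean parameter $\eta=E_{f_\theta}[\Gamma(X)]$. It also uses an exploration factor $\lambda\in(0,1]$, temperatures $t_k>0$, and step sizes $\alpha_k\in(0,1)$. After a warm-up of at least $k_0$ uniform samples, iteration $k$ is as follows.

1: Draw $x_k$ from $(1-\lambda)f_{\theta_k}+\lambda U$, where $U$ is uniform on $\mathscr X$, and evaluate $H(x_k)$.

2: Interpolate $H$ on $\Lambda_k=\{x_1,\dots,x_k\}$ by a surrogate $S_k$.

3: With $\hat g_k\propto e^{S_k/t_k}$, set $\eta_{k+1}=\eta_k+\alpha_k(E_{\hat g_k}[\Gamma(X)]-\eta_k)$, and let $\theta_{k+1}$ be the corresponding parameter.

Two of the assumptions in [14] concern us, and we keep their labels.

A1: $H$ is Lipschitz with constant $L_1$ and has a unique maximizer.

A4: $S_k=H$ on $\Lambda_k$, and there is a constant $L_2$ such that $\operatorname{Lip}(S_k)\le L_2$ for all $k$ w.p.1.

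A4 can always be met by a nonlinear surrogate. McShane's formula [7] gives $S_k(x)=\min_{i\le k}\{H(x_i)+\hat L_k|x-x_i|\}$, where $\hat L_k=\operatorname{Lip}(H|_{\Lambda_k})\le L_1$. Our question is whether a kernel surrogate $S_k=S_{\Lambda_k}H$ can meet it.

## IV. FAILURE OF THE UNIFORM LIPSCHITZ BOUND

We first show that the following three conditions are incompatible. Here $D\subset\mathbb R^2$ is a closed disc of diameter at most one, and $C$ is a positive integer.

B1: $\mathcal V$ is a real Hilbert space of functions on $D$ that contains the constants and a nonconstant Lipschitz function.

B2: For all $u\in\mathcal V$ and $x,y\in D$, we have $|u(x)|\le C\|u\|$ and $|u(x)-u(y)|\le C\|u\|\,|x-y|^{1/2}$.

B3: For every $u\in\mathcal V$ and nonempty finite $A\subset D$, there is $s\in\mathcal V$ with $s=u$ on $A$, $\|s\|\le C\|u\|$, and $\operatorname{Lip}(s)\le C[u]_A$.

Lemmas 1–4 assume B1–B3. For $0<h\le1$ and finite $A$, define the cost of interpolating data of size $h$ by

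$$e_h(A):=\sup_{f:A\to[-h,h]}\ \inf\{\|u\|:u\in\mathcal V,\ u|_A=f\}\in[0,\infty].$$

Part (c) of the next lemma is a standard random-sign argument, of the kind used in [9].

*Lemma 1:*

(a) Suppose that for each $\epsilon\in\{-1,1\}^A$ there is $u\in\mathcal V$ with $\|u\|\le m$ and $|u(a)-\epsilon_ah|\le h/2$ on $A$. Then $e_h(A)\le2m$.

(b) If $A$ is $h$-separated and $A'\subset D$ is obtained by moving each point by at most $h/(4C)$, then $e_h(A')\le2Ce_h(A)$.

(c) If $A$ contains $2N$ collinear points, then $e_h(A)\ge2Nh/C$.

*Proof:* (a) By convexity, any data bounded by $h$ are matched within $h/2$ by a function of norm at most $m$. Apply this repeatedly to the rescaled residuals and sum the geometric series.

(b) Data $\pm h$ on $A$ satisfy $[f]_A\le2$. By B3 they have an interpolant of norm at most $Ce_h(A)$ and Lipschitz constant at most $2C$. Its values change by at most $h/2$ when the points move, so (a) applies.

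(c) Group consecutive points into pairs $(a_i,a_i')$, so that $\sum_i|a_i-a_i'|\le1$. By B2, the squared norm of the functional $\sum_i\epsilon_i(\delta_{a_i}-\delta_{a_i'})$ has average at most $C^2$ over all signs. Choose signs for which its norm is at most $C$. The functional takes the value $2Nh$ on any $u$ with $u(a_i)=\epsilon_ih$ and $u(a_i')=-\epsilon_ih$. ■

Let $E$ be a measurable subset of a horizontal line, contained in the interior of $D$, and let $|E|$ denote its length. Call $u\in\mathcal V$ *steep on $E$* if $[u]_E\le1$ and $\partial_2u$ exists and exceeds $6C$ at every point of $E$.

*Lemma 2:* If $u$ is steep on $E$, there are sets $E^h\subset E$ with $|E\setminus E^h|\to0$ as $h\to0$ such that

$$e_h(A)\le4C\|u\|\quad\text{for every }h\text{-separated }A\subset E^h.\tag{3}$$

Consequently,

$$|E|\le8C^2\|u\|.\tag{4}$$

*Proof:* Put $\delta=h/(6C)$. Let $E^h$ consist of those $a\in E$ for which $a\pm(0,\delta)\in D$ and

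$$u(a+(0,\delta))\ge u(a)+h,\qquad u(a-(0,\delta))\le u(a)-h.$$

Each point of $E$ belongs to $E^h$ for all small $h$, so $|E\setminus E^h|\to0$.

Fix $A$ and signs $\epsilon_a$. By continuity, each $a$ can be moved vertically by at most $\delta$ to a point $a^\epsilon$ with $u(a^\epsilon)=u(a)+\epsilon_ah$. These moves do not decrease mutual distances, so the moved set $A^\epsilon$ satisfies $[u]_{A^\epsilon}\le3$.

Apply B3 to $u$ and $A^\epsilon$ to obtain $s$ with $\operatorname{Lip}(s)\le3C$. Then

$$|(s-u)(a)-\epsilon_ah|=|s(a)-s(a^\epsilon)|\le3C\delta=h/2.$$

Since $\|s-u\|\le2C\|u\|$, Lemma 1(a) gives (3).

A maximal $h$-separated subset of $E^h$ has at least $|E^h|/(2h)$ points. Combining (3) with Lemma 1(c) and letting $h\to0$ gives (4). ■

*Lemma 3:* After a rotation of coordinates, there are $u_0\in\mathcal V$, a compact interval $I$, and a set $T_0\subset\mathbb R$ of positive measure with the following property. For each $t\in T_0$, the segment $I\times\{t\}$ lies in the interior of $D$, and $u_0$ is steep on a subset $E_t$ of this segment with $|E_t|>(1-\frac1{36C})|I|$.

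*Proof:* Let $u_0\in\mathcal V$ be nonconstant and Lipschitz. The essential range of its gradient contains a nonzero vector. Rotate the coordinates and rescale $u_0$ so that this vector is $(0,7C)$.

The set of interior points of differentiability at which $|\partial_1u_0|<1$ and $\partial_2u_0>6C$ has positive area. It is a countable union of measurable sets on which $u_0$ has oscillation at most one and is $1$-Lipschitz along each horizontal section. One of these sets has positive area. After subtracting a constant, $u_0$ is steep on each of its horizontal sections.

By the Lebesgue density theorem, each section of positive length fills the required fraction of some interval with rational endpoints. By Fubini's theorem and countability, a single interval serves a set of heights of positive measure. ■

For a Lipschitz function $v$, define $\bar v(t):=|I|^{-1}\int_Iv(x,t)\,dx$. Its derivative $\bar v'$ is the average transverse slope of $v$.

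*Lemma 4:* There is a constant $C_1$ such that, for every $T\subset T_0$ of positive measure, some sequence $w_m\in\mathcal V$ tends to zero weakly and uniformly and satisfies

$$\|w_m\|\le C_1,\qquad\operatorname{Lip}(w_m)\le2C,\qquad|\{t\in T:\bar w_m'(t)>1/5\}|>0.$$

*Proof:* Fix $t\in T$, and take $h$ small with $|I|/(6h)$ an integer. Divide $I\times\{t\}$ into blocks, each consisting of six intervals of length $h$. Call a block good if its first, third, and fifth intervals all meet $E_t^h$. For small $h$, the other blocks have total length at most $|I|/(6C)$.

In every good block, choose a point of $E_t^h$ from each of those three intervals. The resulting set $A$ is $h$-separated, so $e_h(A)\le4C\|u_0\|$.

Put $\rho=24Ch$. In each good block, lower the first point by $\rho$ and raise the last point by $\rho$, obtaining a set $A'$. This can be done in $96C^2$ steps of size $h/(4C)$, and the abscissas keep the points $h$-separated throughout. Lemma 1(b) gives

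$$e_h(A')\le(2C)^{96C^2}\,4C\|u_0\|.$$

The data $f(x,\tau)=|\tau-t|$ on $A'$ are bounded by $24Ch$ and satisfy $[f]_{A'}\le1$. By B3 they have an interpolant $v$ with $\operatorname{Lip}(v)\le C$ and $\|v\|\le C_1/2$, where $C_1$ depends only on $C$ and $\|u_0\|$.

Consider $v(x,t+\rho)-2v(x,t)+v(x,t-\rho)$. On a good block it is at least $2\rho-24Ch=\rho$. Elsewhere it is at least $-2C\rho$. Hence

$$\bar v(t+\rho)-2\bar v(t)+\bar v(t-\rho)\ge\rho/2.\tag{5}$$

We now choose functions $v_1,v_2,\dots$ of this kind recursively. Given $v_1,\dots,v_m$, let $t\in T$ be a density point of $T$ at which all the $\bar v_i$ are differentiable. Construct $v$ at this $t$. For each $i\le m$, (5) gives, as $h\to0$,

$$\frac\rho2-o(\rho)\le\int_{t-\rho}^{t+\rho}|\bar v'-\bar v_i'|\le2\rho\,\|\bar v'-\bar v_i'\|_{L^\infty(T)}+o(\rho).$$

For small $h$ we may therefore take $v_{m+1}=v$ with $\|\bar v_{m+1}'-\bar v_i'\|_{L^\infty(T)}>1/5$ for all $i\le m$.

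Pass to a weakly convergent subsequence, and let $w_m$ be the differences of its consecutive terms, with suitable signs. They tend to zero pointwise by B2, and uniformly because their Lipschitz constants are bounded. ■

*Proposition 1:* No space $\mathcal V$ satisfies B1, B2, and B3.

*Proof:* Suppose one does. We construct $W_J\in\mathcal V$ and sets $T_J\subset T_0$ of positive measure such that

$$\operatorname{Lip}(W_J)\le2CJ,\qquad\|W_J\|^2\le(C_1^2+1)J,\tag{6}$$

and, for all $t\in T_J$,

$$\bar W_J'(t)\ge J/5,\qquad\int_I|\partial_1W_J(x,t)|^2dx\le(4C^2+1)J.\tag{7}$$

Start with $W_0=0$. Given $W_J$, use the separability of $L^2(I)$ to shrink $T_J$, keeping its measure positive, so that one smooth function $\varphi$ supported in the interior of $I$ satisfies

$$\|\partial_1W_J(\cdot,t)-\varphi\|_{L^2(I)}\le1/(8C)\quad\text{for all }t\in T_J.$$

Apply Lemma 4 to $T_J$. Then $\langle W_J,w_m\rangle\to0$, and integration by parts gives, for every $t\in T_J$,

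$$\Big|\int_I\partial_1W_J\,\partial_1w_m\,dx\Big|\le\frac14+\|\varphi'\|_{L^1}\sup|w_m|.$$

For large $m$, the choices $W_{J+1}=W_J+w_m$ and $T_{J+1}=\{t\in T_J:\bar w_m'(t)>1/5\}$ complete the induction.

Now choose $t\in T_J$ such that $\partial_2W_J(x,t)$ exists for almost every $x\in I$. This derivative has average at least $J/5$ and is bounded by $2CJ$. It is therefore at least $J/10$ on a set of length at least $|I|/(20C)$.

Set $u=70CW_J/J$. On that set, $\partial_2u\ge7C$. By (6) and B2, both $\|u\|$ and $\sup|u|$ are $O(J^{-1/2})$. By (7), the uncentered Hardy–Littlewood maximal function of $\mathbf 1_I\partial_1u(\cdot,t)$ exceeds one only on a set of length $O(1/J)$. The restriction of $u(\cdot,t)$ to the rest of $I$ is $1$-Lipschitz.

For large $J$, the function $u$ is thus steep on a set of length at least $|I|/(40C)$, while $\|u\|\to0$. This contradicts (4). ■

We next turn Proposition 1 into a finite statement and remove positive definiteness. For $d\ge2$, identify $\Sigma=[0,1]^2$ with $[0,1]^2\times\{0\}\subset\mathbb R^d$, and let $G_n=\{0,\frac1n,\dots,1\}^2\subset\Sigma$. An *$n$-grid* is a set $M\subset\mathbb R^d$ consisting of one point within distance $1/(4n)$ of each point of $G_n$.

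Let $K$ be a real symmetric matrix indexed by $M$ whose principal minors are all nonzero. For $A\subset M$, let $\mathcal I_Af$ be the combination of the columns $K(\cdot,a)$, $a\in A$, that equals $f$ on $A$. It is a function on $M$.

*Proposition 2:* For every $C$ there is an $n$ with the following property. For every $n$-grid $M$ and every such matrix $K$, there are $A\subset M$ and $f:A\to\mathbb R$ with $\operatorname{Lip}(\mathcal I_Af)>C[f]_A$.

*Proof:* Suppose instead that, for some positive integer $C$ and every $n$, there are $M$ and $K$ with

$$\operatorname{Lip}(\mathcal I_Af)\le C[f]_A\quad\text{for all }A\text{ and }f.\tag{8}$$

We suppress their dependence on $n$ and pass to subsequences freely. A point of $\Sigma$ stands for a nearest point of $M$, which lies within $1/n$ of it. Fixed distinct points remain distinct for large $n$. Bounded sequences of functions on $M$ with bounded Lipschitz constants have subsequences converging uniformly on $\Sigma$ to Lipschitz limits.

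For $X\subset M$, let $K_X$ be the Schur complement of $K$ with respect to $X$. For $y\notin X$,

$$K_X(y,y)=\frac{\det K[X\cup\{y\}]}{\det K[X]},\qquad\ell_y^X:=\frac{K_X(\cdot,y)}{K_X(y,y)}=\mathcal I_{X\cup\{y\}}\mathbf 1_{\{y\}}.$$

If $\operatorname{dist}(y,X)\ge r$ and $r\le1$, then (8) gives $\operatorname{Lip}(\ell_y^X)\le C/r$. If also $\operatorname{dist}(z,X)\ge r$ and $|y-z|\le r/(2C)$, symmetry yields

$$\frac{K_X(y,y)}{K_X(z,z)}=\frac{\ell_z^X(y)}{\ell_y^X(z)}\in\Big[\frac13,3\Big].\tag{9}$$

*Step 1: Stability forces definiteness.* As in Mairhuber's argument [6], we use the fact that the configurations of $k$ distinct points in $\Sigma$ form a path-connected space. Any two configurations are joined by finitely many small one-point moves. By (9), these moves preserve the sign of the determinant when $n$ is large. Along a diagonal subsequence, there are thus signs $\chi_k$ such that, for each fixed $k$-point set $X\subset\Sigma$, $\det K[X]$ has sign $\chi_k$ for all large $n$.

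Let $k>7C$, and let $Y$ consist of $k+1$ points spaced $h=1/k$ apart along a side of $\Sigma$. Fix $z\in Y$. For large $n$, data $\pm h$ on $Y\setminus\{z\}$ satisfy $[f]_{Y\setminus\{z\}}\le3$. By (8), their interpolant is at most $7Ch$ in absolute value at $z$. Choosing the signs suitably gives

$$\sum_{y\in Y\setminus\{z\}}\big|\ell_y^{Y\setminus\{y,z\}}(z)\big|\le7C.$$

Sum over $z$. Some pair $y,z$, with $X=Y\setminus\{y,z\}$, then satisfies $|\ell_y^X(z)|+|\ell_z^X(y)|\le14C/k<2$. For this pair, the last factor in

$$K_{X\cup\{z\}}(y,y)=K_X(y,y)\big(1-\ell_y^X(z)\ell_z^X(y)\big)$$

is positive. Hence $\chi_{k+1}\chi_k=\chi_k\chi_{k-1}$. Replacing $K$ by $-K$ does not change $\mathcal I_A$, so we may assume $\chi_{k+1}\chi_k=1$ for all $k\ge7C$.

Fix a set $B$ of $7C$ points on the boundary of $\Sigma$. On any fixed finite subset of $\Sigma\setminus B$, all successive pivots of $K_B$ are positive for large $n$. Thus $K_B$ is positive definite there.

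*Step 2: A limiting Hilbert space.* Let $b$ be the center of $\Sigma$, and put

$$B'=B\cup\{b\},\qquad D_0=\{x\in\Sigma:0<|x-b|<1/(7C)\}.$$

Fix $b'\in D_0$, and scale $K$ by a positive number so that $K_{B'}(b',b')=1$. By (9) with $r=1/3$,

$$K_B(b,b)\ge K_B(b',b')/3\ge1/3.\tag{10}$$

Along a subsequence, $\psi_n:=\ell_b^B$ converges to a Lipschitz function $\psi$ with $1/2\le\psi\le3/2$ on $D_0$.

Chaining (9) from $b'$ bounds $K_{B'}(y,y)$ on each compact subset of $D_0$, uniformly for large $n$. The corresponding columns $K_{B'}(\cdot,y)=K_{B'}(y,y)\ell_y^{B'}$ are uniformly Lipschitz and vanish at $b$. Along a subsequence, $K_{B'}$ therefore converges locally uniformly on $D_0\times D_0$ to a positive semidefinite, locally Lipschitz kernel $K^*$.

The function $K^*(\cdot,b')/\psi$ tends to zero at $b$ and is nonzero at $b'$. It is therefore nonconstant on some closed disc $D\subset D_0$. Let $\mathcal V^*$ and $\mathcal V_0$ be the reproducing kernel Hilbert spaces on $D$ with kernels $K^*$ and $K^*+\psi\otimes\psi$, respectively. We use two facts from [1]:

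- A function $g$ belongs to $\mathcal V^*$ with norm at most $m$ if and only if $|\sum_zc_zg(z)|^2\le m^2\sum_{z,z'}c_zc_{z'}K^*(z,z')$ for all finite sums.
- For $g\in\mathcal V^*$ and $\beta\in\mathbb R$, we have $\|\beta\psi+g\|_{\mathcal V_0}^2\le\beta^2+\|g\|_{\mathcal V^*}^2$.

Give $\mathcal V=\{u/\psi:u\in\mathcal V_0\}$ the norm inherited from $\mathcal V_0$. It contains $1$ and $K^*(\cdot,b')/\psi$, so B1 holds. Its kernel is Lipschitz, so B2 holds with some constant.

*Step 3: Verification of B3.* Take $u\in\mathcal V_0$ and a nonempty finite set $A\subset D$. Projecting $u$ onto the span of the kernel sections at $A$ preserves $u|_A$ and does not increase its norm. We may thus assume

$$u=\beta\psi+\sum_{a\in A}c_aK^*(\cdot,a),\qquad\|u\|^2=\beta^2+\sum_{a,a'}c_ac_{a'}K^*(a,a').$$

Define $u_n=\beta\psi_n+\sum_ac_aK_{B'}(\cdot,a)$ and $s_n=\mathcal I_{A\cup B}u_n$. Since $u_n$ vanishes on $B$, (8) gives $\operatorname{Lip}(s_n)\le3C[u]_A+o(1)$. A subsequence converges to a function $s$ on $\Sigma$ with $s=u$ on $A$, $s=0$ on $B$, and $\operatorname{Lip}(s)\le3C[u]_A$.

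To bound its norm, fix a finite set $Z$ with $A\subset Z\subset D$. For large $n$, Step 1 shows that $K_B$ defines an inner product on the span of its columns at $Z\cup\{b\}$. In this inner product, $\psi_n$ is orthogonal to the columns of $K_{B'}$, and its squared norm is at most $3$ by (10). Moreover, $s_n$ is the orthogonal projection of $u_n$ onto the span of the columns of $K_B$ at $A$. The squared norm of $s_n$ is therefore at most $3\|u\|^2+o(1)$.

For $z\in Z$, we have $\langle s_n,K_{B'}(\cdot,z)\rangle=s_n(z)-s_n(b)\psi_n(z)$. Apply the Cauchy–Schwarz inequality to linear combinations of these identities and let $n\to\infty$. The first fact above shows that $g=s-s(b)\psi$ lies in $\mathcal V^*$ with norm at most $\sqrt3\|u\|$.

At any $a\in A$, we also have $|s(b)|\le2(|u(a)|+|g(a)|)$. Hence $\|s\|_{\mathcal V_0}\le C'\|u\|$, with $C'$ independent of $u$ and $A$. Finally, $\sup|s|\le\sqrt2\operatorname{Lip}(s)$, so dividing by $\psi$ changes only the constants. Thus $\mathcal V$ satisfies B1–B3 with some constant, contradicting Proposition 1. ■

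We now place the bad configurations among random samples. The norm on $C^1(\mathscr X)$ is $\max\{\sup|g|,\sup|\nabla g|\}$.

*Lemma 5:* Let $d\ge2$, fix a kernel surrogate, and let $x_1,x_2,\dots$ be independent and uniform on $\mathscr X$. For every $L\ge k_0$, there are functions $g$ of arbitrarily small $C^1$ norm such that

$$P\big(\operatorname{Lip}(S_{\Lambda_k}g)>L\text{ for some }k\ge L\big)>1/4.$$

*Proof:* Fix a large $C$, take $n$ from Proposition 2, and put $Q=[-1,2]^d$. By the Arzelà–Ascoli theorem, mollification, and a cutoff, there is a finite family $\mathcal F$ of $C^1$ functions with two properties:

- Its members are supported in the interior of $Q$ and have norm at most a constant $c_d$ depending only on $d$.
- Every $f$ with $[f]_{\mathbb R^d}\le1$ is within $1/(8n)$ of some member on $[-\frac12,\frac32]^d$.

For $M$, $K$, and $A$ as in Proposition 2, choose $f$ to maximize $\operatorname{Lip}(\mathcal I_Af)$ subject to $[f]_A\le1$. Extend it to $\mathbb R^d$ with the same bound [7], and approximate it by $\gamma\in\mathcal F$. Since $M$ is $1/(2n)$-separated, $[f-\gamma]_A\le1/2$. Maximality gives

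$$\operatorname{Lip}(\mathcal I_A\gamma)>C/2.\tag{11}$$

Choose disjoint cubes $Q_j=z_j+r_jQ\subset\mathscr X$ with $r_j\le1$ and $|Q_j|=|\mathscr X|/k_j$, where the integers $k_j\ge\max\{L,2\}$ tend to infinity. Independently of the samples, draw $\gamma_j$ independently and uniformly from $\mathcal F$. Set $g_j(x)=r_j\gamma_j((x-z_j)/r_j)$, and let

$$\Omega_j=\{\operatorname{Lip}(S_{\Lambda_k}g_j)>C/2\text{ for some }k\ge k_j\}.$$

Stop just before the $(k_j+1)$st sample outside $Q_j$. Let $B$ and $A$ be the samples collected outside and inside $Q_j$, respectively. They are independent, the points of $A$ are independent and uniform given their number, and

$$P(\#A=i)=\binom{k_j+i}{i}k_j^{-i}(1-1/k_j)^{k_j+1}\ge\frac1{8\,i!}.$$

Rescale $Q_j$ to $Q$, and let $\nu$ be the fraction of $Q$ occupied by a ball of radius $1/(4n)$. For each $G\subset G_n$, with probability at least $\nu^{(n+1)^2}/8$, the set $A$ consists of exactly one point in each such ball centered in $G$. Conditionally, these points are independent and uniform in their balls. Distinct sets $G$ give disjoint events.

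Compare this with an $n$-grid $M$ drawn uniformly from all the balls. For almost every $B$ and $M$, the matrix $\Phi_B|_{M\times M}$ has nonzero principal minors. Thus (11) holds for at least one pair $(G,\gamma)$. Since $g_j$ vanishes on $B$, we may use (2) and sum over these pairs to get

$$P(\Omega_j)\ge\frac{\nu^{(n+1)^2}}{8\,\#\mathcal F}\quad\text{for every }j.$$

The event that infinitely many $\Omega_j$ occur therefore has positive probability. For fixed $(\gamma_j)$, it is invariant under finite permutations of the samples, so its conditional probability is zero or one by the Hewitt–Savage law. This conditional probability is unaffected by changing finitely many $\gamma_j$. Kolmogorov's zero–one law now shows that the event has probability one.

Choose $J$ with $P(\bigcup_{j\le J}\Omega_j)>1/2$, and put $g=\sum_{j\le J}\sigma_jg_j$ with independent uniform signs $\sigma_j$. The supports are disjoint, so $\|g\|_{C^1}\le c_d$. For any functions $a$ and $b$,

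$$\max\{\operatorname{Lip}(a+b),\operatorname{Lip}(a-b)\}\ge\operatorname{Lip}(b).\tag{12}$$

Apply this to the sign of the first index $j$ for which $\Omega_j$ occurs. With probability greater than $1/4$, we get $\operatorname{Lip}(S_{\Lambda_k}g)>C/2$ for some $k\ge L$. Some deterministic realization of $g$ has the same property. Multiplying it by $2L/C$ proves the lemma, since $C$ was arbitrary. ■

We can now state the main result. A subset of $C^1(\mathscr X)$ is *residual* if it contains a countable intersection of dense open sets. Such a set is dense by Baire's theorem.

*Theorem 1:* Let $d\ge2$, and fix any kernel surrogate. There is a residual set of objectives $H\in C^1(\mathscr X)$ that satisfy A1 and have both of the following properties.

(i) For independent uniform samples,

$$\limsup_{k\to\infty}\operatorname{Lip}(S_{\Lambda_k}H)=\infty\quad\text{w.p.1}.$$

(ii) For EARS with any sampling family, any schedules, and any $\lambda>0$, and for every $L$,

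$$P\big(\operatorname{Lip}(S_k)>L\text{ for some }k\ge L\big)>0.$$

In particular, A4 fails for every constant $L_2$. For $d=1$, in contrast, there is a kernel surrogate for which A1 implies A4 with $L_2=L_1$.

*Proof:* For integers $L\ge k_0$ and independent uniform samples, define

$$\mathcal G_L=\big\{H:P(\operatorname{Lip}(S_{\Lambda_k}H)>L\text{ for some }k\ge L)>1/8\big\}.$$

For fixed regular nodes, $\operatorname{Lip}(S_{\Lambda_k}H)$ is lower semicontinuous in $H$. Hence $\mathcal G_L$ is open by Fatou's lemma. It is also dense: for $g$ from Lemma 5, (12) shows that one of $H+g$ and $H-g$ belongs to it.

If $H\in\bigcap_L\mathcal G_L$, the event in (i) has probability at least $1/8$. The Hewitt–Savage law raises this to one.

The objectives whose set of maximizers has diameter less than $1/m$ form an open set. This set is dense, because subtracting $\varepsilon|x-x^*|^2$ makes any chosen maximizer $x^*$ unique. Intersecting over $m$ gives A1 on a residual set.

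For (ii), property (i) provides some $k\ge L$ and a set of $k$-tuples of positive measure on which $\operatorname{Lip}(S_{\Lambda_k}H)>L$. The law of the first $k$ EARS samples dominates $\lambda^k$ times the uniform law, so it gives this set positive probability.

For $d=1$, take $\Phi(x,y)=|x-y|$ and let $\Pi$ be the constants. The interpolant is linear between consecutive nodes and constant beyond the extreme nodes. Its Lipschitz constant is at most $L_1$. ■

## V. THE CUBIC MODEL UNDER ADAPTIVE SAMPLING

Theorem 1(ii) leaves open a weaker version of A4 in which $L_2$ depends on the sample path. We now rule this out for the kernel and sampling family used in [14]. The example uses nearly collinear triples, which are a familiar source of large gradients in finite element interpolation [2].

*Theorem 2:* Let $d\ge2$ and $\Phi(x,y)=|x-y|^3$, with $\Pi$ either $\{0\}$ or the affine functions. Let the sampling family consist of normal densities with independent components, restricted to $\mathscr X$. Fix the initialization, $\lambda>0$, and schedules with $t_k\to0$ and $\sum_k\alpha_k=\infty$. Then there is $H\in C^1(\mathscr X)$ satisfying A1 for which EARS has $\limsup_k\operatorname{Lip}(S_k)=\infty$ w.p.1.

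*Proof:* *Step 1: An energy estimate.* For finitely supported signed measures, put $\mathcal E(w,w')=\sum_{a,b}w_aw_b'|a-b|^3$ and $\mathcal E(w)=\mathcal E(w,w)$. Let $\mathcal W_0$ consist of the measures that annihilate affine functions. On $\mathcal W_0$, the energy $\mathcal E(w)$ is a positive constant times $\int|\hat w(\xi)|^2|\xi|^{-d-3}d\xi$ [12, Ch. 8]. Thus, for smooth compactly supported $u$ and $w\in\mathcal W_0$,

$$|w(u)|\le\|u\|_*\,\mathcal E(w)^{1/2},$$

where $\|u\|_*^2$ is a constant multiple of $\int|\hat u(\xi)|^2|\xi|^{d+3}d\xi$.

Let $\mathbf e_i$ be the coordinate vectors. The $d$ measures $\delta_{\mathbf e_i}-\delta_{-\mathbf e_i}$ and the measure $\sum_i(\delta_{\mathbf e_i}+\delta_{-\mathbf e_i})-\tau\delta_0$ are mutually $\mathcal E$-orthogonal. For large $\tau$, they all have negative energy. Negative definiteness on their span survives translation, scaling, and small perturbations of the points.

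Because of the uniform component, the samples are dense w.p.1. They therefore eventually contain a finite set $B_0$ supporting a $(d+1)$-dimensional space $\mathcal W_-$ on which $\mathcal E$ is negative definite. This space is complementary to $\mathcal W_0$.

Suppose $u$ vanishes on $B_0$, and let $s$ interpolate $u$ on a regular set containing $B_0$. Decompose its weights as $w=w^0+w^-\in\mathcal W_0+\mathcal W_-$. With the affine tail, $w^-=0$. Without it, $\mathcal E(w,w^-)=w^-(s)=0$. In both cases,

$$\mathcal E(w^0)+|\mathcal E(w^-)|=\mathcal E(w)=w^0(u)\le\|u\|_*\,\mathcal E(w^0)^{1/2}.$$

Each term on the left is therefore at most $\|u\|_*^2$.

Let $y_0$ be the midpoint of two points $a,a'$ at distance $2l$. The measure $\delta_{y_0}-\frac12(\delta_a+\delta_{a'})$ lies in $\mathcal W_0$ and has energy $2l^3$. Use the Cauchy–Schwarz inequality for $w^0$, and the fact that $|x|^3$ is $C^2$ for $w^-$. This gives

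$$\big|s(y_0)-\tfrac12(s(a)+s(a'))\big|\le(\sqrt2\,l^{3/2}+c(B_0)l^2)\|u\|_*\le2l^{3/2}\|u\|_*\tag{13}$$

whenever $l$ is below a threshold depending only on $B_0$.

*Step 2: A bad triple.* Let $Q$ be a cube disjoint from $B_0$, with center $z$ and half-side $r$. For small $\varepsilon$, put $\rho=\varepsilon^4r$. Suppose the only nodes in $Q$ are $a,a',y$, lying in the balls of radius $\varepsilon\rho/10$ centered at $z-\rho\mathbf e_1$, $z+\rho\mathbf e_1$, and $z+\varepsilon\rho\mathbf e_2$, respectively.

Some affine function with gradient of length at most $2/(\varepsilon\rho)$ takes the values $0,0,1$ at these nodes. Multiply it by a rescaled smooth cutoff that is supported inside $Q$ and equals one on its middle half. The product $u$ satisfies $\|u\|_*=O(r^{-1/2}/(\varepsilon\rho))$.

The interpolant $s$ of $u$ equals one at $y$ and zero at every other node. When $r$ is small enough for (13) to apply, we get $|s(y_0)|=O(\varepsilon)$, with a constant depending only on $d$. Since $|y-y_0|\le2\varepsilon\rho$, it follows that $\operatorname{Lip}(s)\ge1/(4\varepsilon\rho)$ for small $\varepsilon$.

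Let $g$ be a smooth bump of height $\sqrt\varepsilon\rho$ that is constant within distance $\rho/4$ of $z$, vanishes beyond distance $\rho/2$, and has gradient $O(\sqrt\varepsilon)$. Its interpolant is $\sqrt\varepsilon\rho\,s$, so

$$\operatorname{Lip}(S_{\Lambda_k}g)\ge1/(4\sqrt\varepsilon).\tag{14}$$

*Step 3: The objective.* Let $x^*$ be the center of $\mathscr X$. Choose a closed cube $R\subset\mathscr X$ whose coordinate projections avoid the corresponding coordinates of $x^*$. Let $p(\varepsilon)$ be $\lambda/2$ times the fraction of $Q$ occupied by one of the three balls. This number does not depend on $r$.

Choose small $\varepsilon_j\to0$ so slowly that $p_j=p(\varepsilon_j)$ satisfies $\sum_jp_j^3=\infty$. Then choose disjoint cubes $Q_j\subset R$ and increasing times $k_j$ recursively so that:

- $2k_{j-1}|Q_j|/|\mathscr X|\le2^{-j}$;
- with probability at least $1-p_j^3/2$, the uniform component visits $Q_j$ at least three times during $(k_{j-1},k_j]$.

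Let $g_j$ be the bump associated with $(Q_j,\varepsilon_j)$. With independent uniform signs $\sigma_j$, set

$$H(x)=-|x-x^*|^2+\sum_j\sigma_jg_j(x).$$

The series converges in $C^1$. If the cubes are small enough, $x^*$ is the unique maximizer for every choice of signs.

*Step 4: Infinitely many bad triples occur.* Suppose that $\limsup_k\operatorname{Lip}(S_k)<\infty$ on a sample path with dense samples. Then $S_k\to H$ uniformly. Since $t_k\to0$, the distributions $\hat g_k$ concentrate at $x^*$, and the update gives $\eta_k\to\Gamma(x^*)$. The means tend to $x^*$ and the variances to zero, so $f_{\theta_k}\to0$ uniformly on $R$. In particular, the sampling density is eventually at most $2/|\mathscr X|$ on $R$.

For each integer $\kappa$, modify the algorithm after time $\kappa$ by sampling uniformly whenever this density bound would fail. Every path just described agrees with the modified path for some $\kappa$. It thus suffices to prove the conclusion for each modified algorithm.

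By the Borel–Cantelli lemma, w.p.1 the cube $Q_j$ is unvisited at time $k_{j-1}$ for all large $j$. Also, for all large $j$, we have $k_{j-1}\ge\kappa$, the set $B_0$ has already been sampled, and (13) applies in $Q_j$. Condition on such a history of samples and observed values.

Each later visit to $Q_j$ lands in any prescribed one of the three balls with conditional probability at least $p_j$. With conditional probability at least $p_j^3/2$, the first three visits therefore produce $a,a',y$ in this order by time $k_j$.

The sign $\sigma_j$ affects no observed value before $H(y)$. It is thus still uniform given the history and the position of $y$. By (12) and (14), the event

$$\operatorname{Lip}(S_k)\ge1/(4\sqrt{\varepsilon_j})\quad\text{for some }k\in(k_{j-1},k_j]$$

has conditional probability at least $p_j^3/4$. Lévy's conditional Borel–Cantelli lemma shows that infinitely many of these events occur w.p.1. Fubini's theorem then provides a deterministic choice of signs with the same property. ■

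## VI. CONCLUSIONS

We have shown that a fixed kernel surrogate can guarantee the uniform Lipschitz assumption of EARS for all Lipschitz objectives exactly when $d=1$. In higher dimensions, every such surrogate violates the assumption on a generic $C^1$ objective. For the cubic model with normal sampling distributions, even a bound that depends on the sample path can fail w.p.1.

These results do not contradict the convergence theorem of [14], and they do not show that EARS fails to converge. They show that a convergence theorem covering kernel surrogates and all Lipschitz objectives cannot be obtained by verifying A4. We have not treated nonsymmetric kernels or kernels refitted to the data. It also remains open whether Theorem 2 extends to every kernel surrogate.
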